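# A short convergence proof for the Shi–Guo family of conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Guo introduced a family of conjugate gradient methods joining the Polak–Ribière–Polyak and Liu–Storey methods, together with a nonmonotone line search. They proved that the gradients tend to zero if the objective function is bounded below and its gradient is Lipschitz continuous on an open convex set containing the initial level set. We give a short, self-contained proof for the same algorithm, hypotheses and parameter ranges. Once the search direction is rescaled, the family parameter drops out of the acceptance tests, and every step of size at most $1/L$ is accepted, where $L$ is the Lipschitz constant. One telescoping inequality then shows that the squared gradient norms are summable. The same estimates give an R-linear rate if the iterates converge to a point near which the Hessian is continuous and positive definite.

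**MSC:** 90C30; 65K05

**Keywords:** Unconstrained optimization; Conjugate gradient method; Nonmonotone line search; Global convergence

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable, with gradient $g$. We study the problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

and write $f_k=f(x_k)$ and $g_k=g(x_k)$. A conjugate gradient method for (1) takes steps

$$x_{k+1}=x_k+\alpha_kd_k \tag{2}$$

along the directions

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{3}$$

Such directions need not point downhill. The line search that selects $\alpha_k$ is therefore often asked to preserve the sufficient descent condition

$$g_k^Td_k\le -c\|g_k\|^2. \tag{4}$$

Shi and Guo [9] considered the choice

$$\beta_{k+1}=\frac{g_{k+1}^T(g_{k+1}-g_k)}{D_k},\qquad D_k=(1-u)\|g_k\|^2-u\,g_k^Td_k,\qquad u\in[0,1]. \tag{5}$$

It gives the Polak–Ribière–Polyak (PRP) method at $u=0$ and the Liu–Storey method at $u=1$. Their line search imposes both (4) and a nonmonotone Armijo condition. Their main result [9, Theorem 3.2] is that $\|g_k\|\to0$ under hypotheses (H1) and (H2) below. The proof passes through five lemmas, a corollary and an auxiliary theorem. It estimates the term $\beta_{k+1}d_k$ three times, bounds the step sizes by a contradiction argument with two cases, and treats the nonmonotonicity by induction within blocks of iterations.

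Two lines of earlier work lie behind that result. The first concerns the PRP direction. Grippo and Lucidi [7] controlled it by taking steps at most proportional to $|g_k^Td_k|/\|d_k\|^2$ and testing the next direction for descent. Steps of a similar form occur in [10,11], and Zhou [12] gave a short proof for PRP with a different line search.

The second concerns the nonmonotone rule of Grippo, Lampariello and Lucidi [6]. They observed that the maximum of the recent function values never increases, and they examined the step that produced this maximum. That device recurs in the complexity analysis of [2]. Dai [3] used a block argument and a growth bound $\|g_{k+1}\|\le C\|g_k\|$ to obtain convergence of the whole gradient sequence. He also proved a linear rate for uniformly convex functions. The proof in [9] essentially combines the methods of [7] and [3].

The later analyses of the nonmonotone rule known to us do not contain the theorem of [9]. Grapiglia and Sachs [5, Corollary 3.2] assume gradient-related directions and a bounded level set, and obtain $\liminf\|g_k\|=0$. Liu, Mordukhovich and Shen [8, Lemma 3.7] use a bounded level set and an induction backwards from the maximizing index. Ding, Tran and Vicente [4] construct a merit function for direct search.

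In this paper we simplify the proof by rescaling $d_k$, so that the line search behaves like Armijo's backtracking for steepest descent [1]. Both acceptance tests then hold below the single threshold $1/L$. This gives termination of the search and a uniform step bound at once, with no prior bound on $\|d_k\|$. We then apply Dai's growth bound directly at the maximizing index of [6], which removes the need for blocks, subsequences or a merit function. Our contribution is the common threshold and this arrangement of the argument. No result from the cited papers is assumed.

Section 2 states the algorithm and analyzes its line search. Section 3 proves global convergence, Section 4 derives the linear rate, and Section 5 concludes.

## 2. The nonmonotone line search, rescaled

The hypotheses are those of [9].

**(H1)** The function $f$ is continuously differentiable and bounded below on $R^n$.

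**(H2)** There are $L>0$ and an open convex set $B$ containing $\mathcal L=\{x: f(x)\le f_0\}$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in B$.

The algorithm uses estimates of $L$. Fix $L_0,M_0'>0$. For $k\ge1$ put $\delta=x_k-x_{k-1}$ and $y=g_k-g_{k-1}$, and let $L_k$ be the maximum of $L_0$ and one of

$$\frac{\|y\|}{\|\delta\|},\qquad \min\left(\frac{\|y\|^2}{|\delta^Ty|},\,M_0'\right),\qquad \frac{|\delta^Ty|}{\|\delta\|^2}. \tag{6}$$

The second number is read as $M_0'$ if $\delta^Ty=0$. If $x_{k-1},x_k\in B$, the first and third are at most $L$, so

$$L_0\le L_k\le M_0:=\max(L_0,L,M_0'). \tag{7}$$

Fix an integer $m\ge0$ and integers $m(k)$ with $m(0)=0$ and $0\le m(k+1)\le\min(m(k)+1,m)$. Set

$$F_k=\max_{0\le j\le m(k)}f_{k-j}. \tag{8}$$

**Nonmonotone line search [9].** Let $\mu\in(0,\frac12)$, $\rho\in(0,1)$ and $c\in(\frac12,1)$, and put

$$s_k=\frac{(1-c)D_k}{L_k\|d_k\|^2},\qquad d(z)=-g(z)+\frac{g(z)^T(g(z)-g_k)}{D_k}\,d_k.$$

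The step $\alpha_k$ is the first $\alpha$ among $s_k,s_k\rho,s_k\rho^2,\dots$ for which $z=x_k+\alpha d_k$ passes the two tests

$$f(z)\le F_k+\mu\alpha\left[g_k^Td_k+\tfrac12\alpha L_k\|d_k\|^2\right], \tag{9}$$

$$g(z)^Td(z)\le-c\|g(z)\|^2. \tag{10}$$

**Algorithm (A) [9].** Given $x_0$ and $u\in[0,1]$, iterate (2), (3) and (5) with this line search, stopping if $g_k=0$.

Suppose that $g_k\ne0$ and that (4) holds at $k$. Then $d_k\neq0$ and $D_k>0$, and we define

$$p_k=\frac{(1-c)D_k}{\|d_k\|^2}\,d_k,\qquad\text{so that}\qquad \frac{d_k}{D_k}=(1-c)\frac{p_k}{\|p_k\|^2}. \tag{11}$$

The trial points are now $z=x_k+tp_k$ with $t=1/L_k,\ \rho/L_k,\ \rho^2/L_k,\dots$. We write $t_k$ for the accepted value. Test (9) becomes

$$f(z)\le F_k+\mu t\left[g_k^Tp_k+\tfrac12tL_k\|p_k\|^2\right]. \tag{12}$$

If $x_k,z\in B$, then $\|g(z)-g_k\|\le Lt\|p_k\|$, and the second identity in (11) gives

$$\|d(z)+g(z)\|\le(1-c)Lt\,\|g(z)\|. \tag{13}$$

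Finally, $D_k$ is a convex combination of $\|g_k\|^2$ and $-g_k^Td_k$. By (4), both numbers lie between $c\|g_k\|^2$ and $-g_k^Td_k/c$, and hence so does $D_k$. Since $1-c<c$, we get $(1-c)D_k\le-g_k^Td_k$. Multiplying by $(1-c)D_k/\|d_k\|^2$ gives the last inequality in

$$D_k\ge c\|g_k\|^2,\qquad 0<\|p_k\|^2\le-g_k^Tp_k. \tag{14}$$

The parameter $u$ plays no further role.

**Lemma 2.1.** *Let (H2) hold. If $x_k\in\mathcal L$, $g_k\ne0$ and (4) holds at $k$, then every $t\in(0,1/L]$ passes both tests.*

**Proof.** Let $S=\{x_k+tp_k:0\le t\le1/L\}$. For $z=x_k+tp_k\in S\cap B$, the segment from $x_k$ to $z$ lies in $B$. Integrating $g$ along it and using (14), we get

$$f(z)\le f_k+t\,g_k^Tp_k+\tfrac12Lt^2\|p_k\|^2\le f_k+\tfrac12t\,g_k^Tp_k. \tag{15}$$

In particular $z\in\mathcal L$. Thus $S\cap B=S\cap\mathcal L$ is nonempty, open and closed in the segment $S$, so it equals $S$.

Now (15) implies (12), because $f_k\le F_k$, $g_k^Tp_k<0$ and $\mu<\frac12$. Also, (13) and $Lt\le1$ give $g(z)^Td(z)\le-\|g(z)\|^2+(1-c)\|g(z)\|^2$, which is (10). $\square$

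**Lemma 2.2.** *Under (H2), Algorithm (A) is well defined, its iterates lie in $\mathcal L$ and satisfy (4), and every step satisfies*

$$\rho/M_0\le t_k\le1/L_0, \tag{16}$$

$$f_{k+1}\le F_k-\tfrac12\mu t_k\|p_k\|^2,\qquad F_{k+1}\le F_k. \tag{17}$$

**Proof.** Suppose that $x_0,\dots,x_k\in\mathcal L$ and that (4) holds at $k$, as is true for $k=0$. If $g_k\ne0$, the search terminates by Lemma 2.1. Either $t_k=1/L_k$, or $t_k/\rho$ was rejected and so exceeds $1/L$. Together with $t_k\le1/L_k$ and (7), this gives (16).

Inserting (14) and $t_kL_k\le1$ into (12) gives the first part of (17). Since $m(k+1)\le m(k)+1$, we then have $F_{k+1}\le\max(f_{k+1},F_k)=F_k$. Finally, $f_{k+1}\le F_k\le f_0$, and test (10) is (4) at $k+1$. This completes the induction. $\square$

## 3. Global convergence

**Theorem 3.1.** *Let (H1) and (H2) hold, and let $\{x_k\}$ be an infinite sequence produced by Algorithm (A). Then $\sum_k\|g_k\|^2<\infty$. In particular,*

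$$\lim_{k\to\infty}\|g_k\|=0.$$

**Proof.** Put $C=1+L/L_0$. Since $d_0=-g_0$, estimate (13) at the accepted points and (16) give $\|d_k\|\le C\|g_k\|$ for all $k$. As $\|p_k\|=(1-c)D_k/\|d_k\|$, the two parts of (14) yield

$$\kappa\|g_k\|\le\|p_k\|\le\|g_k\|,\qquad \kappa=c(1-c)/C. \tag{18}$$

Let $\eta=\mu\rho\kappa^2/(2M_0)$. From (16)–(18) and $\|g_{k+1}-g_k\|\le Lt_k\|p_k\|$ we obtain

$$f_{k+1}\le F_k-\eta\|g_k\|^2,\qquad \|g_{k+1}\|\le C\|g_k\|. \tag{19}$$

Now let $k>m$. By (8), $F_k=f_{i+1}$ for some $i$ with $k-m-1\le i<k$. The first inequality of (19) at $i$ and the monotonicity of $\{F_k\}$ give

$$\eta\|g_i\|^2\le F_i-F_k\le F_{k-m-1}-F_k. \tag{20}$$

Applying the second inequality of (19) at most $m+1$ times, we conclude that

$$\|g_k\|^2\le\eta^{-1}C^{2m+2}\,(F_{k-m-1}-F_k). \tag{21}$$

The differences on the right telescope, and their sum over $k>m$ is at most $(m+1)(f_0-\inf f)$. This is finite by (H1). $\square$

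**Remark 3.1.** The theorem contains [9, Theorem 3.2], and the first inequality of (19) is [9, Theorem 3.1]. For test (10) alone, the threshold $t\le1/L$ is that of [9, Lemma 2.2]. Lemma 2.1 shows that it also serves for test (9). It shows in addition that these trial points lie in $B$, which is needed in order to apply (H2) and is not checked in [9].

## 4. Linear convergence rate

Inequality (20) also yields the rate theorem [9, Theorem 4.1], whose hypothesis is the following.

**(H3)** Algorithm (A) produces an infinite sequence converging to a point $x^*$, the function $f$ is twice continuously differentiable near $x^*$, and $\nabla^2f(x^*)$ is positive definite.

**Theorem 4.1.** *Under (H3), the sequence $\{x_k\}$ converges to $x^*$ at least R-linearly.*

**Proof.** We first check that our estimates hold for large $k$ without assuming (H1) or (H2). Choose $r>0$ and $0<\sigma\le L$ such that the eigenvalues of $\nabla^2f$ lie in $[\sigma,L]$ on the open ball $B$ of radius $2r$ about $x^*$. Since $\{g_k\}$ is bounded, we may increase $L$ so that $\|g_k\|\le Lr$ for all $k$.

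Test (10) enforces (4) at every iterate. Hence (14), (17) and $\|p_k\|\le\|g_k\|$ hold for all $k$, since they follow from (4) and the acceptance of the step alone. For large $k$ we have $\|x_k-x^*\|<r$. The segment $S$ of Lemma 2.1 has length $\|p_k\|/L\le r$, so it then lies in $B$. In Sections 2 and 3 the level set served only to place the iterates and $S$ in $B$. Therefore (16) and (18)–(21) hold for all large $k$.

Put $f^*=f(x^*)$ and $E_k=F_k-f^*$. Then $E_k\downarrow0$, so (21) gives $g(x^*)=0$. Strong convexity on $B$ now implies

$$\frac\sigma2\|x-x^*\|^2\le f(x)-f^*\le\frac{\|g(x)\|^2}{2\sigma},\qquad x\in B. \tag{22}$$

For large $k$, take $i$ as in (20) and let $K=C^2/(2\sigma\eta)$. By (22), (19) and (20),

$$E_k=f_{i+1}-f^*\le\frac{C^2}{2\sigma}\|g_i\|^2\le K(E_{k-m-1}-E_k).$$

Thus $E_k\le\theta E_{k-m-1}$ with $\theta=K/(1+K)<1$. Using (22) once more,

$$\|x_k-x^*\|^2\le\frac{2E_k}{\sigma}=O\big(\theta^{k/(m+1)}\big).\qquad\square$$

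## 5. Conclusion

Under (H2), the line search of Shi and Guo accepts every step $t\le1/L$ along the rescaled direction $p_k$, whose length is comparable to $\|g_k\|$. These two facts lead to (20) and (21), which give global convergence under (H1) and (H2) and the linear rate under (H3). The proof covers every $u\in[0,1]$, every memory $m\ge0$ and all three estimates in (6), and it does not need a bounded level set. We have not tried to optimize the constant in (21), which grows exponentially with $m$. Since the algorithm is unchanged, we refer to [9] for numerical results.
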